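\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bJ}{\boldsymbol J}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

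\title{Optimal Liquidation with Hidden Signals:\\ Identifying a Convex Propagator from the Order Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an inverse problem for optimal liquidation with a price predicting signal, temporary price impact and a convex, nonincreasing convolution propagator. The agent must close her position at a fixed time, and an observer knows only the law of her optimal trading speed. The signal is a stationary, square-integrable mixed moving average, whose factors, decay profiles and driving noise are all unknown. We prove that if the noise has a nonzero jump part, then this law determines both the propagator and the autocovariance of the signal at all lags up to the horizon. The only ambiguities are the price unit and an affine function of the lag, which accounts for permanent impact and risk aversion. The jump assumption cannot be dropped. For an agent who starts flat, we construct one-parameter families of propagators and of Gaussian signals, known one horizon in advance, which generate the same order flow. For every nonconstant signal in our class, Gaussian or not, identification holds once the covariance of the inventory is known for an interval of horizons.
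\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 49N45, 93E20, 60E07, 91G80
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal liquidation, propagator models, predictive signals, inverse optimal control, identifiability, L\'evy measure
\end{description}

\section{Introduction}

The price impact of a trade fades gradually. In a propagator model, an agent who sells at speed $u$ receives the price
$$
S_t=P_t-\lambda u_t-\int_0^tH(t-s)u_s\,ds,
$$
where $P$ is the unaffected price, $\lambda>0$ measures temporary impact, and the propagator $H$ describes the decay of transient impact. Standard choices for $H$ are the power law of Bouchaud et al.\ \cite{BGPW} and the exponential of Obizhaeva and Wang \cite{OW}.

When $P$ is a martingale, the optimal liquidation schedule is deterministic. It was studied for general kernels by Gatheral, Schied and Slynko \cite{GSS} and by Alfonsi and Schied \cite{AS}. When the agent has a price predicting signal, her schedule is revised as news arrives. Forde, S\'anchez-Betancourt and Smith \cite{FSS} treated Gaussian signals under power-law impact. Abi Jaber and Neuman \cite{AJN} solved the problem for general propagators and general signals, in terms of an operator-valued Riccati equation.

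In this generality the optimal order flow has two sources of memory. The agent may keep selling because her forecast is persistent, or because impact decays slowly and she spreads her trades. The goal of this paper is to answer the following question.
\begin{quote}
\emph{Can impact decay be separated from signal decay by an observer who sees only the trades?}
\end{quote}

Two simple observations suggest that it cannot. If the signal is unrestricted, a flow which is optimal for one propagator is also optimal for any other propagator, under a suitable price process (see Remark \ref{rem-stat}). Stationarity of the signal is not enough either if trading has no start and no deadline, as in the setting of Smerlak \cite{Sm}. There the response to a piece of news does not depend on its date, and a given smooth round trip is the response to some forecast under every propagator.

We show that the finite horizon of a liquidation problem changes the answer. We impose full liquidation at time $T$ and assume that $H$ is convex and nonincreasing. The drift of $P$ is a stationary superposition of pieces of news, which arrive through Brownian motions and a Poisson random measure. Each piece has its own square-integrable decay profile, and the family of profiles may be infinite-dimensional. Theorem \ref{thm-main} states that \emph{if the Poisson part is nonzero, then the law of the optimal trading speed determines the propagator and the autocovariance of the drift on $[0,T]$}, up to the invariances of the performance functional. No sign, smoothness or genericity condition is placed on the profiles.

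Theorem \ref{thm-gauss} shows that the same statement fails without jumps. The counterexamples involve an agent who starts flat and sees an Ornstein--Uhlenbeck drift one horizon in advance. Proposition \ref{prop-range} shows that for every nonconstant signal in our class, identification is restored if the covariance of the inventory is known for an interval of horizons.

Existing estimation results for propagators rely on more data. Neuman and Zhang \cite{NZ} and Neuman, Stockinger and Zhang \cite{NSZ} estimate the kernel nonparametrically from trades, prices and the signal. Fujiwara, Sato and Kanazawa \cite{FSK} question whether the usual regression of prices on order flow identifies impact decay at all. The closest work to ours is by Cordoni and Lillo \cite{CL}. They ask which kernels make a given deterministic schedule optimal, in discrete time and without signals, and find that the kernel need not be unique. Barone and Lillo \cite{BL} compare observed schedules qualitatively with the signal-free power-law solution. To our knowledge, no earlier result identifies a nonparametric propagator when prices and signals are unobserved and the law of the signal is unknown.

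Our question belongs to inverse optimal control, which goes back to Kalman \cite{Ka}. It is also related to the cross-equation restrictions of Hansen and Sargent \cite{HS} for linear-quadratic agents. The form of the answer has precedents in Reiers{\o}l's theorem on errors in variables \cite{Re} and in independent component analysis \cite{Co}, where the Gaussian law is likewise the obstacle to identification.

The deterministic identities that we use are versions, for round trips, of classical formulas of Krein \cite{Kr} and of Gohberg and Semencul \cite{GS}; see Denisov \cite{De} for an account of Krein's theory. The new step is to combine them into a transport equation for the L\'evy measure of the inventory. Two propagators that explain the same flow give two such equations, and we show that no nonzero L\'evy measure arising from our signals satisfies both.

\paragraph{Organization of the paper.} Section \ref{sec-setup} introduces the model. In Section \ref{sec-trans} we normalize the kernel and write the optimal inventory as a sum of responses to news. The main results are stated in Section \ref{sec-results} and proved in Sections \ref{sec-main}--\ref{sec-range}. Section \ref{sec-aux} contains the proofs of the auxiliary results.

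\section{Model setup and problem formulation}\label{sec-setup}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in\R},\mathbb P)$ satisfying the usual conditions. The unaffected price is
$$
P_t=\int_0^tI_s\,ds+M_t,\qquad 0\le t\le T,
$$
where $M$ is a square-integrable martingale and $I$ is the signal. An agent with initial position $q\in\R$ and selling speed $u$ has inventory and transient impact
$$
Q^u_t=q-\int_0^tu_s\,ds,\qquad Z^u_t=\int_0^tH(t-s)u_s\,ds.
$$
Given $\lambda>0$ and $\phi\ge0$, she maximizes
\begin{equation}\label{eq-J}
J(u)=\E\Big[\int_0^T(P_t-Z^u_t)u_t\,dt-\lambda\int_0^Tu_t^2\,dt-\phi\int_0^T(Q^u_t)^2dt\Big]
\end{equation}
over progressively measurable $u$ with $\E\int_0^Tu_t^2dt<\infty$ and $Q^u_T=0$. This is the problem of \cite{AJN}, with the terminal penalty replaced by the fuel constraint of \cite{GSS,AS,FSS}. Finite penalties are discussed in Remark \ref{rem-soft}. The case $q=0$ describes an intraday trader who starts and ends the day flat.

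\begin{definition}[Admissible kernels]
A function $H\in L^2(0,T)$ is an admissible kernel if it is nonnegative, nonincreasing and convex. We set $H(T):=H(T-)$.
\end{definition}

Let $(W^j)$ be an at most countable family of independent two-sided Brownian motions. Let $N$ be an independent Poisson random measure on $\R\times L^2(\R_+)$ with intensity $ds\,\nu(d\eta)$, where $\nu(\{0\})=0$, and let $\bar N$ be its compensated version. We assume that the increments of $(W,N)$ up to time $t$ are $\cF_t$-measurable, and that the later increments are independent of $\cF_t$. Throughout, functions are extended by zero outside their domain unless stated otherwise.

\begin{definition}[Admissible signals]
An admissible signal is a progressively measurable version of
\begin{equation}\label{eq-I}
I_t=\bar I+\sum_j\int_{-\infty}^t\theta_j(t-s)\,dW^j_s+\int_{-\infty}^t\int\eta(t-s)\,\bar N(ds,d\eta),
\end{equation}
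where $\bar I\in\R$, $\theta_j\in L^2(\R_+)$, and the measure $\pi:=\nu+\sum_j\delta_{\theta_j}$ satisfies $\int\|\eta\|_{L^2}^2\,\pi(d\eta)<\infty$.
\end{definition}

Such processes are called mixed moving averages \cite{SRMC}. A point $(s,\eta)$ of $N$ is a piece of news. It arrives at time $s$ and changes the expected drift at time $s+x$ by $\eta(x)$. The second-order structure of the agent's forecasts is described by the continuous kernel
\begin{equation}\label{eq-F}
F(x,y):=\Cov\big(\E[I_x|\cF_0],\E[I_y|\cF_0]\big)=\int\!\!\int_0^\infty\eta(x+r)\eta(y+r)\,dr\,\pi(d\eta),\quad x,y\ge0.
\end{equation}
In particular, $F(0,\cdot)$ is the autocovariance of $I$.

\begin{example}
The convolution kernels listed in \cite{AJN} are admissible, namely $e^{-\gamma t}$, $\ell_0(\ell_0+t)^{-\beta}$, and $t^{-\beta}$ with $0<\beta<1/2$. Admissible signals include stationary multi-factor Ornstein--Uhlenbeck processes driven by square-integrable L\'evy processes. They also include shot noise with random decay rates, and news whose effect is delayed or changes sign.
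\end{example}

A \emph{model} consists of $q$, $\lambda$, $\phi$, an admissible kernel and an admissible signal. We ask what two models must have in common if their optimal speeds have the same law on $L^2(0,T)$. Objects belonging to the second model carry a tilde.

\section{Transformation of the performance functional}\label{sec-trans}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R)$. Define the \emph{normalized kernel}
\begin{equation}\label{eq-h}
h(x):=\frac{H(|x|)-H(T)+\phi\,(T-|x|)}{2\lambda},\qquad 0<|x|\le T.
\end{equation}
As in \cite{GSS}, convexity lets us write $h$ as a mixture of triangles,
$$
h(x)=\int_{(0,T]}(a-|x|)_+\,\mu(da).
$$
The nonnegative measure $\mu$ is finite away from zero and satisfies $\int a^2\mu(da)<\infty$. For $\psi,\chi\in H^1_0(0,T)$ set
\begin{equation}\label{eq-E}
\cE(\psi,\chi):=\ip{\psi'+h*\psi'}{\chi'}=\ip{\psi'}{\chi'}+\int\ip{\psi(\cdot+a)-\psi}{\chi(\cdot+a)-\chi}\,\mu(da).
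\end{equation}
This is an inner product on $H^1_0(0,T)$, equivalent to the usual one. The associated operator acts on compactly supported distributions by
\begin{equation}\label{eq-L}
\bL\psi:=-(\psi+h*\psi)''=-\psi''+\int\big(2\psi-\psi(\cdot+a)-\psi(\cdot-a)\big)\,\mu(da).
\end{equation}
It commutes with translations and reflections.

Let $Q^0$ be the deterministic optimal inventory for $I=0$, and put $X=Q^u-Q^0$. Integration by parts and the first order condition for $Q^0$ turn \eqref{eq-J} into
\begin{equation}\label{eq-J2}
J(u)=\const+\E\big[\ip{I}{X}-\lambda\,\cE(X,X)\big],
\end{equation}
where $X$ ranges over the adapted elements of $L^2(\Omega;H^1_0(0,T))$.

For $s<T$ and $\eta\in L^2(\R_+)$, the \emph{response} to the news $(s,\eta)$ is the unique solution of
\begin{equation}\label{eq-resp}
\psi_{s,\eta}\in H^1_0(s^+,T),\qquad 2\lambda\,\bL\psi_{s,\eta}=\eta(\cdot-s)\ \text{ on }(s^+,T),
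\end{equation}
where $s^+=\max(s,0)$. Since $\cE(\psi,\psi)\ge\|\psi'\|^2$, we have
\begin{equation}\label{eq-bound}
\|\psi_{s,\eta}\|_{H^1}\le C\|\eta(\cdot-s)\|_{L^2(0,T)},
\end{equation}
and the right-hand side is square-integrable with respect to $ds\,\pi(d\eta)$.

The following proposition expresses the usual certainty equivalence of linear-quadratic control. It is proved in Section \ref{sec-aux}.

\begin{proposition}\label{prop-opt}
There is a unique optimal speed $u^*$. Its inventory $Q^*$ satisfies
\begin{equation}\label{eq-Q}
Q^*=\E[Q^*]+\sum_j\int_{-\infty}^T\psi_{s,\theta_j}\,dW^j_s+\int_{-\infty}^T\int\psi_{s,\eta}\,\bar N(ds,d\eta).
\end{equation}
\end{proposition}

\begin{remark}\label{rem-inv}
The constant $H(T)$ does not affect the optimizer. Moreover,
$$
\int_0^T(Q^u_t)^2dt=\frac12\int_0^T\!\!\int_0^T(T-|t-s|)u_tu_s\,ds\,dt+q\int_0^TQ^u_t\,dt-\frac{q^2T}{2}.
$$
Hence, for given $q$, the optimizer depends on $(\lambda,\phi,H,I)$ only through $h$ and $(I-\phi q)/\lambda$. The normalized kernel is therefore all that the order flow can reveal about $(\lambda,\phi,H)$. If $\lambda$, $\phi$ and $H(T)$ are known, then $h$ determines $H$.
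\end{remark}

\section{Main Results}\label{sec-results}

\subsection{Signals with jumps}

\begin{theorem}\label{thm-main}
Consider two models whose optimal trading speeds on $[0,T]$ have the same law. Assume that $\nu\ne0$ in at least one of them. Then
$$
h=\tilde h\qquad\text{and}\qquad \lambda^{-2}F=\tilde\lambda^{-2}\tilde F\ \text{ on }[0,T]^2.
$$
In particular, the two signals have the same autocorrelation function on $[0,T]$.
\end{theorem}

The proof is given in Section \ref{sec-main}.

\begin{remark}
The proof that $h=\tilde h$ uses only the L\'evy measure of $Q^*$. This conclusion therefore still holds if the inventory is observed with an independent Gaussian error in $L^2(0,T)$ of unknown mean and covariance.
\end{remark}

\begin{remark}\label{rem-stat}
Some restriction on the signal, such as stationarity, is necessary. Let $u^*$ be optimal for $(H,P)$, let $\tilde H$ be any admissible kernel, and define
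$$
\tilde P_t:=P_t+\E\Big[\int_0^T(\tilde H-H)(|t-s|)\,u^*_s\,ds\,\Big|\,\cF_t\Big].
$$
The first variation of \eqref{eq-J} at $u^*$ is the same for $(\tilde H,\tilde P)$ as for $(H,P)$. So $u^*$ is optimal for both pairs.
\end{remark}

\begin{remark}\label{rem-soft}
With a finite terminal penalty $\varrho\,(Q_T^u)^2$, the feedback formula in \cite[Theorem 4.4]{AJN} reduces at $t=T$ to
$$
2\lambda u^*_T+\int_0^T\big(H(T-s)+2\varrho\big)u^*_s\,ds=2\varrho q.
$$
The signal does not appear, so this relation identifies $(H+2\varrho)/\lambda$ whenever the covariance operator of $u^*$ is injective. Under the fuel constraint an unobserved Lagrange multiplier takes the place of $2\varrho Q^*_T$, and this argument is not available.
\end{remark}

\subsection{Gaussian signals}

The next result shows that the assumption $\nu\neq0$ cannot be removed from Theorem \ref{thm-main}. It applies, for instance, to the exponential and the shifted power-law kernels.

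\begin{theorem}\label{thm-gauss}
Let $q=0$, $\lambda>0$, $\phi\ge0$ and $\gamma>0$. Let $H\in C^2([0,T])$ satisfy $H>0$, $H'<0$ and $H''>0$ on $[0,T]$, and let
\begin{equation}\label{eq-OU}
I_t=\int_{-\infty}^t\theta(t-s)\,dW_s,\qquad \theta(x)=e^{-\gamma(x-T)}\mathbf 1_{\{x\ge T\}}.
\end{equation}
Then for all $\varepsilon$ in a neighbourhood of zero there are an admissible kernel $H_\varepsilon$ and a profile $\theta_\varepsilon\in L^2(\R_+)$ vanishing on $(0,T)$, with $(H_0,\theta_0)=(H,\theta)$, such that:
\begin{itemize}
\item[\textbf{(i)}] the normalized kernels $h_\varepsilon$ are pairwise distinct;
\item[\textbf{(ii)}] the law of the optimal speed for the kernel $H_\varepsilon$ and the signal $\int_{-\infty}^t\theta_\varepsilon(t-s)\,dW_s$ does not depend on $\varepsilon$.
\end{itemize}
\end{theorem}

The proof is given in Section \ref{sec-gauss}.

\begin{remark}
If $W$ is replaced by a compensated Poisson process of unit rate, the resulting flows still share their mean and covariance. By Theorem \ref{thm-main}, their laws are nevertheless pairwise distinct. So the first two moments do not suffice in that theorem.
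\end{remark}

Second moments do suffice when the horizon varies. For $0<\tau\le T$, let $C_\tau$ be the covariance kernel of the optimal inventory for the problem on $[0,\tau]$.

\begin{proposition}\label{prop-range}
Consider two models, at least one of which has a nonconstant signal. Suppose that $C_\tau=\tilde C_\tau$ for all $\tau\in(T_0,T]$, for some $T_0<T$. Then the conclusions of Theorem \ref{thm-main} hold.
\end{proposition}

The proof is given in Section \ref{sec-range}.

\begin{remark}
We do not characterize the Gaussian models which are identified from a single horizon. In particular, this is left open for the ordinary Gaussian Ornstein--Uhlenbeck signal and for $q\ne0$. Our results concern identification from the exact law and give no rates of estimation.
\end{remark}

\section{Proof of Theorem \ref{thm-main}}\label{sec-main}

Multiplying $(\lambda,\phi,H,I)$ by a positive constant changes neither the optimizer, nor $h$, nor $\lambda^{-2}F$. In the rest of the paper we therefore assume that $2\lambda=1$ in every model.

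\subsection{The Green operator}

For $0<\tau\le T$ and $f\in L^2(0,\tau)$, let $\bK_\tau f$ be the solution $\psi\in H^1_0(0,\tau)$ of $\bL\psi=f$ on $(0,\tau)$. The operator $\bK_\tau$ is self-adjoint and injective on $L^2(0,\tau)$. It plays the role of the operator $\boldsymbol D_{T-\tau}^{-1}$ of \cite{AJN}, written for inventories.

Let $\kappa_\tau\in H^1(0,\tau)$ be the unique solution of
\begin{equation}\label{eq-kappa}
\kappa_\tau'+h*\kappa_\tau'+h=\const\ \text{ on }(0,\tau),\qquad\kappa_\tau(0)=1,\quad\kappa_\tau(\tau)=0.
\end{equation}
Here $\kappa'_\tau$ is the derivative on $(0,\tau)$, and the term $h$ accounts for the jump at zero. Thus $\bL\kappa_\tau=0$ on $(0,\tau)$. The function $\kappa_\tau$ is the optimal inventory of an agent who has no signal and has just bought one share in a block.

For a function $f$ attached to the interval $(0,\tau)$ we write $f^\flat(x):=f(\tau-x)$. Derivatives at endpoints are one-sided. The next three lemmas are proved in Section \ref{sec-aux}.

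\begin{lemma}\label{lem-green}
Let $0<\tau\le T$.
\begin{itemize}
\item[\textbf{(i)}] The operator $\bK_\tau$ is bounded from $L^2(0,\tau)$ into $H^2(0,\tau)$, and $\kappa_\tau$ is bounded uniformly in $\tau$. For $\psi=\bK_\tau f$,
$$
\psi'(0)=\ip{\kappa_\tau}{f},\qquad\psi'(\tau)=-\ip{\kappa^\flat_\tau}{f}.
$$
\item[\textbf{(ii)}] If $f\in H^1(0,\tau)$ and $\psi=\bK_\tau f$, then
\begin{equation}\label{eq-comm}
\bK_\tau(f')=\psi'-\psi'(0)\kappa_\tau-\psi'(\tau)\kappa_\tau^\flat.
\end{equation}
\item[\textbf{(iii)}] If two models satisfy $\kappa_\tau=\tilde\kappa_\tau$, then $h-\tilde h$ is constant on $(0,\tau)$. In particular, $\kappa_T=\tilde\kappa_T$ implies $h=\tilde h$.
\end{itemize}
\end{lemma}

The first identity in the next lemma is the counterpart of the operator Riccati equation of \cite{AJN}. The second is a form of Krein's equation.

\begin{lemma}\label{lem-krein}
For $f\in L^2(0,T)$, the maps $\tau\mapsto\bK_\tau f$ and $\tau\mapsto\kappa_\tau$ are locally absolutely continuous from $(0,T]$ into $L^2(\R)$, with
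\begin{equation}\label{eq-krein}
\partial_\tau\bK_\tau f=\ip{\kappa_\tau^\flat}{f}\,\kappa^\flat_\tau,\qquad\partial_\tau\kappa_\tau=A(\tau)\,\kappa^\flat_\tau.
\end{equation}
The function $A\in L^2_{\rm loc}((0,T])$ is nonnegative and has a positive integral over every nondegenerate interval.
\end{lemma}

For example, $h=0$ gives $\kappa_\tau(x)=1-x/\tau$ and $A(\tau)=1/\tau$.

We now describe how a response changes with the date of the news. Set
$$
k_s(t):=\kappa_{T-s^+}(T-t),\qquad s<T,\quad 0\le t\le T,
$$
so that $k_s=\kappa_T^\flat$ for $s\le0$.

\begin{lemma}\label{lem-transport}
Fix $\eta\in L^2(\R_+)$ and write $\psi_s=\psi_{s,\eta}$.
\begin{itemize}
\item[\textbf{(i)}] The map $s\mapsto\psi_s$ is locally absolutely continuous from $(-\infty,T)$ into $L^2(0,T)$ and tends to zero at both ends. Moreover,
\begin{equation}\label{eq-transport}
-\partial_s\psi_s=\psi_s'-\psi_s'(0)\kappa_T-\psi_s'(T)k_s.
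\end{equation}
Each term on the right has norm at most $C\|\eta(\cdot-s)\|_{L^2(0,T)}$.
\item[\textbf{(ii)}] For $s\le0$,
\begin{equation}\label{eq-energy}
\cE(\psi_s,\psi_s)=\int_{-\infty}^s\big(\psi_r'(0)^2-\psi_r'(T)^2\big)\,dr.
\end{equation}
\end{itemize}
\end{lemma}

\subsection{The L\'evy measure of the inventory}

By \eqref{eq-Q} and \eqref{eq-bound}, $Q^*$ is an infinitely divisible random element of $L^2(0,T)$. Its L\'evy measure $\Lambda$ is the image of $ds\,\nu(d\eta)$ under $(s,\eta)\mapsto\psi_{s,\eta}$, with the origin removed. The L\'evy measure of an infinitely divisible law on a separable Hilbert space is unique \cite[Chapter VI]{Pa}. Since $Q^*_t=\int_t^Tu^*_s\,ds$, the two models in Theorem \ref{thm-main} have the same $\Lambda$.

A response does not always reveal the date of its news. For $\psi\ne0$ let $\sigma(\psi):=\inf\{t:\psi(t)\ne0\}$, and consider the Borel set
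$$
\cD:=\{\psi:\ \sigma(\psi)>0\text{ and }\psi\text{ has a nonzero right derivative at }\sigma(\psi)\}.
$$
This set does not depend on the model. For a profile $\eta$ define the continuous functions
$$
c_\tau:=\ip{\kappa_\tau}{\eta},\qquad d_\tau:=\ip{\kappa^\flat_\tau}{\eta},\qquad 0<\tau\le T.
$$

\begin{lemma}\label{lem-dates}
Fix $\eta\in L^2(\R_+)$.
\begin{itemize}
\item[\textbf{(i)}] We have $\psi_{s,\eta}\in\cD$ if and only if $s>0$ and $c_{T-s}\ne0$. In that case $\sigma(\psi_{s,\eta})=s$.
\item[\textbf{(ii)}] For all but countably many $s>0$, if $\psi_{s,\eta}\notin\cD$ then $\psi_{s,\eta}'(T)=0$.
\item[\textbf{(iii)}] If $c_\tau=0$ for all $\tau\in(0,T]$, then $\eta=0$ on $(0,T)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-green}(i), $\psi_{s,\eta}$ is $C^1$ on $[s^+,T]$. For $s>0$ it equals $(\bK_{T-s}\eta)(\cdot-s)$, so it has right derivative $c_{T-s}$ at $s$ and derivative $-d_{T-s}$ at $T$. This gives (i).

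By Lemma \ref{lem-krein}, $\partial_\tau c_\tau=A(\tau)d_\tau$, and $c$ is strictly monotone near any point where $d\ne0$. Hence the set $\{c=0,\ d\ne0\}$ is countable, which gives (ii).

If $c\equiv0$, it follows that $d\equiv0$. Since $\bK_\tau\eta\to0$ as $\tau\to0$, \eqref{eq-krein} yields $\bK_T\eta=0$. This proves (iii).
\end{proof}

\subsection{Identification of the propagator}

We prove that $h=\tilde h$, assuming without loss of generality that $\nu\ne0$ in the first model. Set $\delta:=\kappa_T-\tilde\kappa_T\in H^1_0(0,T)$. By Lemma \ref{lem-green}(iii), it is enough to derive a contradiction from $\delta\ne0$.

\paragraph{Step 1. News that arrives during trading.} We show that
\begin{equation}\label{eq-step1}
\psi'(T)\big(k_{\sigma(\psi)}-\tilde k_{\sigma(\psi)}\big)=0\qquad\text{for $\Lambda$-a.e. }\psi\in\cD.
\end{equation}
Let $n_\tau$ be the image under $\eta\mapsto g=\bK_\tau\eta$ of the restriction of $\nu$ to $\{c_\tau\ne0\}$. We regard $c=g'(0)$ and $d=-g'(\tau)$ as functions of $g$. Both are square-integrable with respect to $n_\tau$. By Lemma \ref{lem-dates}(i), the measure $d\tau\,n_\tau(dg)$ is the image of $\Lambda|_\cD$ under
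$$
\psi\mapsto\big(T-\sigma(\psi),\ \psi(\sigma(\psi)+\cdot)\big).
$$
Therefore $n_\tau=\tilde n_\tau$ for a.e.\ $\tau$.

Let $\chi\in C^1_c(\R\setminus\{0\})$ and $f\in L^2(0,T)$. By \eqref{eq-krein} and Fubini's theorem, for a.e.\ $\tau$,
$$
\partial_\tau\int\chi(c)e^{i\ip fg}\,n_\tau(dg)=\int\big[A(\tau)\chi'(c)+i\ip{f}{\kappa^\flat_\tau}\chi(c)\big]\,d\,e^{i\ip fg}\,n_\tau(dg).
$$
Fubini's theorem applies because $|d|\le C|cd|$ when $c$ is in the support of $\chi$. Subtracting the same identity for the second model gives
\begin{equation}\label{eq-ab}
\int\big[a\chi'(c)+ib_f\chi(c)\big]\,d\,e^{i\ip fg}\,n_\tau(dg)=0,
\end{equation}
where $a=A(\tau)-\tilde A(\tau)$ and $b_f=\ip{f}{\kappa^\flat_\tau-\tilde\kappa_\tau^\flat}$. By separability and dominated convergence, for a.e.\ $\tau$ this holds for all $(\chi,f)$ simultaneously.

Fix such a $\tau$ with $\kappa_\tau\ne\tilde\kappa_\tau$, and fix $f$ with $b_f\ne0$. Let $w_f$ be the image of $d\,e^{i\ip fg}n_\tau(dg)$ under $c$. It is a complex Radon measure on $\R\setminus\{0\}$ with $\int|c|\,|w_f|(dc)<\infty$. Equation \eqref{eq-ab} says that $aw_f'=ib_fw_f$ in the sense of distributions. If $a=0$, then $w_f=0$. If $a\neq0$, then on each half-line $w_f$ has a density proportional to $e^{ib_fc/a}$, and integrability again forces $w_f=0$.

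The functions $f$ with $b_f\ne0$ are dense. So for every $\chi$, the finite signed measure $\chi(c)\,d\;n_\tau(dg)$ has a vanishing Fourier transform. Hence $d=0$ $n_\tau$-a.e. This proves \eqref{eq-step1}.

\paragraph{Step 2. News that arrives before trading.} We show that in both models almost every profile vanishes on $(0,T)$.

For $f\in L^2(0,T)$, integrate $\partial_s\ip{f}{\psi_{s,\eta}}^2$ with respect to $ds\,\nu(d\eta)$. Lemma \ref{lem-transport}(i) gives
\begin{equation}\label{eq-second}
\int\!\!\int_{-\infty}^T\ip f\psi\,\ip{f}{\psi'-\psi'(0)\kappa_T-\psi'(T)k_s}\,ds\,\nu(d\eta)=0,\qquad\psi=\psi_{s,\eta}.
\end{equation}
By Lemma \ref{lem-dates}(i) and (ii), we may replace $k_s$ by $k_{\sigma(\psi)}$ when $\psi\in\cD$, and by $\kappa_T^\flat$ when $\psi\notin\cD$. Then \eqref{eq-second} becomes an integral with respect to $\Lambda$. Subtracting the same identity for the second model and using \eqref{eq-step1}, we obtain
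\begin{equation}\label{eq-rank2}
\ip f\delta\ip f{\zeta_0}+\ip f{\delta^\flat}\ip f{\zeta_1}=0\qquad\text{for all }f\in L^2(0,T),
\end{equation}
where
$$
\zeta_0:=\int_{\cD^c}\psi'(0)\,\psi\,\Lambda(d\psi),\qquad\zeta_1:=\int_{\cD^c}\psi'(T)\,\psi\,\Lambda(d\psi).
$$
By Lemma \ref{lem-dates}, these are the integrals over all news with $s<0$, in either model. They converge in $H^2(0,T)$ by Lemma \ref{lem-green}(i). Consequently $\zeta_0'(T)=\zeta_1'(0)$, and \eqref{eq-energy} gives
\begin{equation}\label{eq-flux}
\zeta_0'(0)-\zeta_1'(T)=\int\cE(\psi_{0,\eta},\psi_{0,\eta})\,\nu(d\eta).
\end{equation}

We claim that the left-hand side vanishes. If $\delta$ and $\delta^\flat$ are linearly independent, then \eqref{eq-rank2} forces $\zeta_0=\beta\delta^\flat$ and $\zeta_1=-\beta\delta$ for some $\beta\in\R$. Thus $\zeta_1=-\zeta_0^\flat$, and so $\zeta_1'(T)=\zeta_0'(0)$. Otherwise $\delta^\flat=\pm\delta$, and \eqref{eq-rank2} gives $\zeta_1=\mp\zeta_0$. Then
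$$
\zeta_1'(T)=\mp\zeta_0'(T)=\mp\zeta_1'(0)=\zeta_0'(0).
$$
In both cases \eqref{eq-flux} shows that $\bK_T\eta=0$, and hence $\eta=0$ on $(0,T)$, for $\nu$-a.e.\ $\eta$. The same argument applies to $\tilde\nu$.

\paragraph{Step 3. News that is known a full horizon in advance.} By Step 2, only dates $s<0$ contribute to $\Lambda$ in either model. Let $\Phi\in C^1(L^2(0,T);\mathbb C)$ satisfy $\|D\Phi(\psi)\|\le C\|\psi\|$. We integrate $\partial_s\Phi(\psi_{s,\eta})$ as in Step 2 and subtract the two resulting identities. This gives
\begin{equation}\label{eq-div}
\int D\Phi(\psi)[Y(\psi)]\,\Lambda(d\psi)=0,\qquad Y(\psi):=\psi'(0)\delta+\psi'(T)\delta^\flat.
\end{equation}
The vector field $Y$ takes values in $\Pi:=\operatorname{span}\{\delta,\delta^\flat\}\subset H^1_0(0,T)$.

For $0<\varepsilon<T$ consider the closed subspace
$$
V_\varepsilon:=\{z\in L^2(0,T):\ \bL z=0\text{ on }(0,T-\varepsilon)\}.
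$$
An element of $H^1_0(0,T)$ which lies in every $V_\varepsilon$ is zero. Since $\Pi$ is finite-dimensional, we can fix $\varepsilon$ with $\Pi\cap V_\varepsilon=\{0\}$. There is then a bounded projection $\bP$ of $L^2(0,T)$ onto $\Pi$ which vanishes on $V_\varepsilon$.

Given a linear form $\ell$ on $\Pi$, choose $\Gamma\in C^1_c(\Pi)$ with $\Gamma(0)=0$ and $D\Gamma(0)=\ell$. For $f\in L^2(0,T)$ we apply \eqref{eq-div} to
$$
\Phi_m(\psi):=m^{-1}\Gamma(m\bP\psi)\big(e^{i\ip{f}{\psi-\bP\psi}}-1\big),\qquad m\ge1.
$$
The last factor is constant in the directions of $\Pi$, so
$$
D\Phi_m(\psi)[Y(\psi)]=D\Gamma(m\bP\psi)[Y(\psi)]\,\big(e^{i\ip{f}{\psi-\bP\psi}}-1\big).
$$
This is bounded by the $\Lambda$-integrable function $C\|Y(\psi)\|\|\psi\|$, uniformly in $m$. Letting $m\to\infty$ we get
$$
\int_{\ker\bP}\ell(Y(\psi))\big(e^{i\ip f\psi}-1\big)\Lambda(d\psi)=0\qquad\text{for all }f.
$$
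Taking the difference of this identity at $f+g$ and at $f$ shows that the finite measure
$$
\mathbf 1_{\ker\bP}(\psi)\,\ell(Y(\psi))\big(e^{i\ip g\psi}-1\big)\Lambda(d\psi)
$$
has a vanishing Fourier transform. Letting $g$ run through a countable dense set, we conclude that $Y=0$ $\Lambda$-a.e.\ on $\ker\bP\supset V_\varepsilon$. Since $\|\delta\|=\|\delta^\flat\|\ne0$, it follows that
\begin{equation}\label{eq-equal}
\psi'(0)^2=\psi'(T)^2\qquad\text{for $\Lambda$-a.e. }\psi\in V_\varepsilon.
\end{equation}

For $\nu$-a.e.\ $\eta$, the infimum $x_0$ of the essential support of $\eta$ lies in $[T,\infty)$. Put $s_0:=T-\varepsilon-x_0<0$. For $s\in[s_0,0]$ the function $\eta(\cdot-s)$ vanishes on $(0,T-\varepsilon)$, so $\psi_{s,\eta}\in V_\varepsilon$. By \eqref{eq-equal} and \eqref{eq-energy}, for $\nu$-a.e.\ $\eta$,
$$
\cE(\psi_{s_0,\eta},\psi_{s_0,\eta})=\cE(\psi_{0,\eta},\psi_{0,\eta})=0.
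$$
Hence $\eta(\cdot-s_0)=0$ on $(0,T)$. In particular $\eta=0$ on $(x_0,x_0+\varepsilon)$, contrary to the definition of $x_0$. As $\nu\ne0$, this is the required contradiction, and $h=\tilde h$.

\subsection{Identification of the signal}

Let $\bF$ be the integral operator on $L^2(0,T)$ with kernel \eqref{eq-F}. The following lemma completes the proof of Theorem \ref{thm-main}.

\begin{lemma}\label{lem-signal}
For $0<\tau\le T$,
\begin{equation}\label{eq-z}
z_\tau:=\lim_{t\downarrow0}t^{-1}C_\tau(t,\cdot)=\bK_\tau\bF\kappa_\tau\qquad\text{in }L^2(0,\tau).
\end{equation}
If two models satisfy $h=\tilde h$ and $C_T=\tilde C_T$, then $F=\tilde F$ on $[0,T]^2$.
\end{lemma}

\begin{proof}
For the horizon $\tau$, the normalized kernel differs from $h$ by a constant on $(-\tau,\tau)$, so the cost of round trips is still given by $\cE$. Write $\psi^\tau_{s,\eta}$ for the corresponding responses. By \eqref{eq-Q},
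$$
C_\tau(t,\cdot)=\int\!\!\int_{-\infty}^\tau\psi^\tau_{s,\eta}(t)\,\psi^\tau_{s,\eta}\,ds\,\pi(d\eta).
$$
Dates $s>t$ do not contribute. Dates $s\in(0,t)$ contribute $O(t^{3/2})$, by \eqref{eq-bound}. For $s<0$, Lemma \ref{lem-green}(i) and dominated convergence give
$$
z_\tau=\int\!\!\int_{-\infty}^0\ip{\kappa_\tau}{\eta(\cdot-s)}\,\bK_\tau[\eta(\cdot-s)]\,ds\,\pi(d\eta)=\bK_\tau\bF\kappa_\tau.
$$

Now project $\psi_{s,\eta}$ orthogonally with respect to $\cE$ onto $H^1_0(T-\tau,T)$, and translate the result to $(0,\tau)$. By \eqref{eq-resp} we obtain $\psi^\tau_{s-(T-\tau),\eta}$. Hence $h$ and $C_T$ determine $C_\tau$ for every $\tau\le T$. By \eqref{eq-z}, they determine $\bF\kappa_\tau$ on $(0,\tau)$. So they determine $\ip{\kappa_{\tau'}}{\bF\kappa_\tau}$ for $\tau'\le\tau$, and by symmetry for all $\tau',\tau$. The functions $\kappa_\tau$ span a dense subspace of $L^2(0,T)$ by Lemma \ref{lem-dates}(iii). Therefore $\bF$ is determined, and so is its continuous kernel.
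\end{proof}

\section{Proof of Theorem \ref{thm-gauss}}\label{sec-gauss}

We drop the index $T$ from $\bK_T$ and $\kappa_T$. The signal \eqref{eq-OU} has covariance function $\rho(x)=\rho(0)e^{-\gamma|x|}$, and its path on $[0,T]$ is $\cF_0$-measurable. By \eqref{eq-J2}, the optimal inventory is $Q=\bK I$. Lemma \ref{lem-green}(i) and reflection give
\begin{equation}\label{eq-zeta}
\zeta:=\E[Q'(0)\,Q]=\bK(\rho*\kappa),\qquad\E[Q'(T)\,Q]=-\zeta^\flat.
\end{equation}
Since $\rho$ is strictly positive definite, $\zeta\ne0$.

\paragraph{Step 1. Construction of the kernels.} We look for a normalized kernel $h+e$ for which the solution of \eqref{eq-kappa} with $\tau=T$ is
$$
\kappa^\varepsilon:=\kappa+\varepsilon\zeta^\flat.
$$
In convolutions, $e$ and $e''$ are extended evenly to $[-T,T]$. Subtracting \eqref{eq-kappa} and using $\bL\zeta^\flat=\rho*\kappa^\flat$, the requirement becomes
\begin{equation}\label{eq-e}
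\bJ_\varepsilon e:=e+e*(\kappa^\varepsilon)'=\varepsilon\int_0^{\cdot}(\rho*\kappa^\flat)(y)\,dy+\const\qquad\text{on }[0,T].
\end{equation}
The right-hand side is $C^2$. The function $(\kappa^\varepsilon)'$ is continuous on $[0,T]$ and has integral $-1$, so $\bJ_\varepsilon$ annihilates constants. For $v\in C([0,T])$ we have
$$
(e*v)''=e''*v+2e'(0)v\qquad\text{on }[0,T].
$$
By the Arzel\`a--Ascoli theorem, $\bJ_\varepsilon$ is therefore the identity plus a compact operator on $C^2([0,T])/\R$. It depends continuously on $\varepsilon$ in operator norm.

Suppose that $\bJ_0e=0$ in this quotient, and choose the representative with $e(T)=0$. For small $t$ the kernel $H+te$ is admissible, and its normalized kernel $h+te$ has the same $\kappa$ as $h$. Lemma \ref{lem-green}(iii) gives $e=0$. By the Fredholm alternative $\bJ_0$ is invertible, and so is $\bJ_\varepsilon$ for small $\varepsilon$.

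Thus \eqref{eq-e} has a solution $e=e_\varepsilon$ with $e(T)=0$ and $\|e\|_{C^2}=O(\varepsilon)$. For small $\varepsilon$ the kernel $H_\varepsilon:=H+e_\varepsilon$ is admissible. The functions $\kappa^\varepsilon$ are pairwise distinct, hence so are the kernels $h_\varepsilon$. This proves (i).

\paragraph{Step 2. Stationarity of the implied signal.} Let $\bL^\varepsilon$ and $\bK^\varepsilon$ be the operators associated with $h_\varepsilon$. On $[0,T]$ define
$$
I^\varepsilon:=\bL^\varepsilon Q=I+R,\qquad R:=-e''*Q-2e'(0)Q.
$$
This is a centred Gaussian process with continuous covariance, and $Q=\bK^\varepsilon I^\varepsilon$. We show that it is stationary on $[0,T]$.

Put $\bS\psi:=\psi'-\psi'(0)\kappa-\psi'(T)\kappa^\flat$, and define $\bS^\varepsilon$ in the same way with $\kappa^\varepsilon$. By \eqref{eq-comm} and integration by parts,
\begin{equation}\label{eq-dual}
\ip{f}{\bS\bK v}=-\ip{(\bK f)'}{v}
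\end{equation}
for $f\in L^2(0,T)$ and $v\in H^1(0,T)$. By density this holds for all $v\in L^2(0,T)$. Since $\rho$ is even, $\ip{g'}{\rho*g}=0$ for $g\in H^1_0(0,T)$. Taking $g=\bK f$ and $v=I$ yields
$$
\E\big[\ip{f}{\bS Q}\ip fQ\big]=0.
$$
Moreover, by \eqref{eq-zeta},
$$
\E\big[\ip{f}{(\bS-\bS^\varepsilon)Q}\ip fQ\big]=\varepsilon\ip f{\zeta^\flat}\ip f\zeta-\varepsilon\ip f\zeta\ip f{\zeta^\flat}=0.
$$
Hence $\E[\ip{f}{\bS^\varepsilon Q}\ip fQ]=0$ for all $f\in L^2(0,T)$.

For $g\in C_c^\infty(0,T)$, take $f=\bL^\varepsilon g$ on $(0,T)$ and apply \eqref{eq-dual} for the kernel $h_\varepsilon$. We obtain $\E[\ip{g'}{I^\varepsilon}\ip{g}{I^\varepsilon}]=0$. By polarization, $(\partial_x+\partial_y)\Cov(I^\varepsilon_x,I^\varepsilon_y)=0$ on $(0,T)^2$ in the sense of distributions. Therefore
$$
\Cov(I^\varepsilon_x,I^\varepsilon_y)=\rho_\varepsilon(|x-y|)
$$
for a continuous function $\rho_\varepsilon$ on $[0,T]$.

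\paragraph{Step 3. Moving average representation.} Since $R_0=-\ip{\bK e''}{I}$, on $[0,T]$ we have
$$
p:=\rho_\varepsilon-\rho=\Cov(I_\cdot,R_0)+\Cov(R_\cdot,I_0^\varepsilon)=-\rho*\bK e''-e''*z-2e'(0)z,
$$
where $z:=\Cov(Q_\cdot,I^\varepsilon_0)$ is bounded in $H^2\cap H^1_0(0,T)$, uniformly in $\varepsilon$. On $(0,T)$,
$$
(e''*z)''=e''*z''+z'(0)e''-z'(T)(e'')^\flat.
$$
It follows that $\|p\|_{H^2(0,T)}=O(\varepsilon)$. Extend $p$ to an even function supported in $[-2T,2T]$, with $\|p\|_{H^2(\R_+)}=O(\varepsilon)$. Its Fourier transform satisfies $|\hat p(\xi)|\le C|\varepsilon|/(1+\xi^2)$. For small $\varepsilon$, the even function $\hat\rho+\hat p$ thus lies between two positive multiples of $(1+\xi^2)^{-1}$.

By the Paley--Wiener theorem \cite{PW}, an even, positive, integrable function $w$ with $\int|\log w(\xi)|(1+\xi^2)^{-1}d\xi<\infty$ equals $|\hat\vartheta|^2$ for some real $\vartheta\in L^2(\R_+)$. Apply this to $w=\hat\rho+\hat p$ and set $\theta_\varepsilon:=\vartheta(\cdot-T)$, taking $\theta_0=\theta$. On $[0,T]$, the resulting signal is $\cF_0$-measurable and has the law of $I^\varepsilon$. So its optimal inventory under $H_\varepsilon$ has the law of $\bK^\varepsilon I^\varepsilon=Q$. This proves (ii). \qed

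\section{Proof of Proposition \ref{prop-range}}\label{sec-range}

Assume that the first signal is nonconstant, and let $Q^\tau$ be the optimal inventory for the horizon $\tau$. We measure time backwards from the deadline, and index news by the time $r$ between its arrival and the deadline. For $f\in L^2(0,T)$, \eqref{eq-Q} gives
$$
\Var\ip{f}{(Q^\tau)^\flat}=\int\!\!\int_0^\infty\ip{f}{\bK_{\tau\wedge r}[\eta(r-\cdot)]}^2\,dr\,\pi(d\eta).
$$
By \eqref{eq-krein}, \eqref{eq-z} and Fubini's theorem, for a.e.\ $\tau$,
\begin{equation}\label{eq-var}
\partial_\tau\Var\ip{f}{(Q^\tau)^\flat}=2\ip{f}{\kappa^\flat_\tau}\ip{f}{z_\tau^\flat}.
\end{equation}

We check that $z_\tau\ne0$. Otherwise $\ip{\kappa_\tau}{\bF\kappa_\tau}=0$, so $(\psi^\tau_{s,\eta})'(0)=0$ for $ds\,\pi(d\eta)$-a.e.\ $(s,\eta)$ with $s<0$. The identity \eqref{eq-energy} for the horizon $\tau$ then forces $\psi^\tau_{s,\eta}=0$ for all $s\le0$. This gives $\eta=0$ $\pi$-a.e., which contradicts the assumption on the signal.

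For $\tau\in(T_0,T]$, the two models share $z_\tau$ and the left-hand side of \eqref{eq-var}. Letting $f$ run through a countable dense set, we conclude that $\kappa_\tau=\tilde\kappa_\tau$ for a.e.\ such $\tau$. By Lemma \ref{lem-green}(iii), $h-\tilde h$ is constant on $(0,T)$. Since both kernels vanish at $T$, they are equal. Lemma \ref{lem-signal} gives $F=\tilde F$ on $[0,T]^2$. \qed

\section{Proofs of Proposition \ref{prop-opt} and Lemmas \ref{lem-green}--\ref{lem-transport}}\label{sec-aux}

\begin{proof}[Proof of Proposition \ref{prop-opt}]
Recall that $2\lambda=1$. The functional \eqref{eq-J2} is strictly concave and coercive. Its unique maximizer $X$ is characterized by
\begin{equation}\label{eq-foc}
\E\big[\cE(X,Y)-\ip IY\big]=0\qquad\text{for all adapted }Y\in L^2(\Omega;H^1_0(0,T)).
\end{equation}
Let $X$ be the sum of $\bK_T\bar I$ and the stochastic integrals in \eqref{eq-Q}. It is square-integrable by \eqref{eq-bound}. It is adapted because $\psi_{s,\eta}(t)=0$ for $t\le s$.

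In \eqref{eq-foc} we may replace $Y$ by its orthogonal projection onto the random variables
$$
y+\sum_j\int y^j_s\,dW^j_s+\int\!\!\int y_{s,\eta}\,\bar N(ds,d\eta)
$$
with deterministic $H^1_0(0,T)$-valued coefficients. Since $Y_t$ is independent of the noise after time $t$, the coefficients $y^j_s$ and $y_{s,\eta}$ vanish on $[0,s^+]$ for a.e.\ $(s,\eta)$. Now \eqref{eq-foc} follows from the It\^o isometry and \eqref{eq-resp}.
\end{proof}

The remaining proofs use the equation
\begin{equation}\label{eq-v}
v+h*v=g+\const\ \text{ on }(0,\tau),\qquad\int_0^\tau v=b.
\end{equation}
Convolution with $h$ is nonnegative definite, so \eqref{eq-v} has a unique solution $v\in L^2(0,\tau)$ for every $g\in L^2(0,\tau)$ and $b\in\R$. The function $(\bK_\tau f)'$ corresponds to $(g,b)=(-\int_0^\cdot f,\,0)$, and $\kappa'_\tau$ corresponds to $(g,b)=(-h,-1)$.

\begin{proof}[Proof of Lemma \ref{lem-green}]
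(i) For $v\in H^1(0,\tau)$ we have, on $(0,\tau)$,
$$
(h*v)'=h*v'+v(0)h-v(\tau)h(\tau-\cdot).
$$
So $v\mapsto h*v$ is compact on $H^1(0,\tau)$, and the injective map $v\mapsto v+h*v$ is an isomorphism of that space. Applied to \eqref{eq-v}, this gives the $H^2$ bound.

The function $v_0=\kappa_\tau'+\tau^{-1}\mathbf 1_{(0,\tau)}$ has mean zero. Testing \eqref{eq-kappa} against it gives $\|v_0\|\le2\|h\|$. Hence $\kappa_\tau$ is bounded uniformly in $\tau$.

Next, integrate the identity $\psi'+h*\psi'=-\int_0^\cdot f+\const$ against the measure $\delta_0+\kappa_\tau'(x)\,dx$, which has total mass zero. By \eqref{eq-kappa}, the left-hand side gives
$$
\psi'(0)+\ip{h+\kappa_\tau'+h*\kappa'_\tau}{\psi'}=\psi'(0).
$$
After integration by parts, the right-hand side gives $\ip{\kappa_\tau}{f}$. The formula for $\psi'(\tau)$ follows by reflection.

(ii) By (i), the right-hand side of \eqref{eq-comm} belongs to $H^1_0(0,\tau)$. The operator $\bL$ commutes with differentiation, and $\bL\kappa_\tau=\bL\kappa_\tau^\flat=0$ on $(0,\tau)$. So $\bL$ maps this function to $f'$ on $(0,\tau)$.

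(iii) For $f(x)=e^{\xi x}$ with $\xi\in\R$, parts (i) and (ii) show that $\psi=\bK_\tau f$ solves
$$
\psi'=\xi\psi+\ip{\kappa_\tau}f\kappa_\tau-\ip{\kappa^\flat_\tau}f\kappa^\flat_\tau,\qquad\psi(0)=0.
$$
The exponentials span a dense subspace of $L^2(0,\tau)$, so $\kappa_\tau$ determines $\bK_\tau$. The range of $\bK_\tau$ is dense in $H^1_0(0,\tau)$, and $\cE(\bK_\tau f,\chi)=\ip f\chi$. Hence $\cE=\tilde\cE$ on $H^1_0(0,\tau)$. This means that $(h-\tilde h)''=0$ on $(-\tau,\tau)$. Being even, $h-\tilde h$ is constant there.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-krein}]
Suppose first that $h$ and $g$ are continuous, and let $v_\tau$ solve \eqref{eq-v}. The resolvent of a continuous kernel on $(0,\tau)$ is continuously differentiable in $\tau$ \cite[Lemma 2.1]{De}, and hence so is $v_\tau(x)$. Differentiating \eqref{eq-v} gives
$$
\partial_\tau v_\tau+h*\partial_\tau v_\tau+v_\tau(\tau)\,h(\tau-\cdot)=\const,\qquad\int_0^\tau\partial_\tau v_\tau=-v_\tau(\tau).
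$$
Comparing with the reflection of \eqref{eq-kappa}, we get $\partial_\tau v_\tau=-v_\tau(\tau)(\kappa_\tau^\flat)'$. We integrate in $x$, using that $\bK_\tau f$ and $\kappa_\tau$ vanish at $x=\tau$. Together with Lemma \ref{lem-green}(i), this proves \eqref{eq-krein} with $A(\tau)=-\kappa_\tau'(\tau)$.

In general, the continuous kernels $h_m(x)=\int_{[1/m,T]}(a-|x|)_+\,\mu(da)$ converge to $h$ in $L^2$. The corresponding solutions of \eqref{eq-v} converge in $L^2$, and the functions $v_\tau-g=\const-h*v_\tau$ converge uniformly. Both convergences are locally uniform in $\tau\in(0,T]$. Thus the coefficients $A_m$ converge in $L^2_{\rm loc}((0,T])$ to a limit $A$, and the integrated form of \eqref{eq-krein} passes to the limit.

By \eqref{eq-E} we have $\cE(|\psi|,|\psi|)\le\cE(\psi,\psi)$. For $f\ge0$, the unique maximizer $\bK_\tau f$ of $2\ip f\psi-\cE(\psi,\psi)$ is therefore nonnegative. So $\ip{\kappa_\tau}f=(\bK_\tau f)'(0)\ge0$, that is, $\kappa_\tau\ge0$. Applied to $h_m$, this gives $A_m\ge0$, and hence $A\ge0$.

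Finally, suppose that $A=0$ a.e.\ on an interval $(\tau',\tau)$. Then $\kappa_\tau=\kappa_{\tau'}$, so the infimum $b$ of the support of $k:=\kappa^\flat_\tau\ge0$ lies in $(0,\tau)$. Test $\bL k=0$ against nonnegative smooth functions supported in $(0,b)$. By \eqref{eq-L},
$$
\int\!\!\int_0^bk(x+a)\,dx\,\mu(da)=0.
$$
The inner integral is positive for $0<a<b$. Hence $\mu((0,b))=0$, and $\mu$ is finite. Then \eqref{eq-L} gives $k''\le2\mu((0,T])\,k$ on $(0,\tau)$. Since $k\ge0$ and $k=0$ on $(0,b)$, Gr\"onwall's inequality implies that $k=0$ on $(0,\tau)$. This contradicts $k(\tau)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-transport}]
(i) For $0\le s<T$ we have $\psi_s=(\bK_{T-s}\eta)(\cdot-s)$. The map $\tau\mapsto\bK_\tau\eta$ is bounded in $H^1(\R)$ and Lipschitz in $L^2(\R)$. By \eqref{eq-krein},
$$
-\partial_s\psi_s=\psi_s'+\ip{\kappa^\flat_{T-s}}{\eta}k_s=\psi_s'-\psi_s'(T)k_s.
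$$
This is \eqref{eq-transport}, because $\psi_s'(0)=0$ for $s>0$.

For $s\le0$ we have $\psi_s=\bK_Tf_s$, where $f_s=\eta(\cdot-s)$ on $(0,T)$. If $\eta\in C_c^\infty(\R_+)$, then \eqref{eq-transport} is \eqref{eq-comm}. Its integrated form extends to all $\eta\in L^2(\R_+)$ by Lemma \ref{lem-green}(i). The bounds and the limits at both ends follow from \eqref{eq-bound} and Lemma \ref{lem-green}(i).

(ii) By density we may again take $\eta\in C_c^\infty(\R_+)$. Pair \eqref{eq-comm} with $f_s$, and use $\ip{f_s}{\psi_s'}=-\ip{f_s'}{\psi_s}=-\ip{f_s}{\bK_Tf_s'}$. This gives
$$
2\ip{f_s}{\bK_Tf_s'}=\psi_s'(T)^2-\psi_s'(0)^2.
$$
The left-hand side equals $-\partial_s\ip{f_s}{\bK_Tf_s}=-\partial_s\cE(\psi_s,\psi_s)$. Integrating from $-\infty$ proves \eqref{eq-energy}.
\end{proof}

\end{document}
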